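# Deconvolving Norm-Bounded Deep Networks: Dimension-Free Guarantees for Score Distillation from Corrupted Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generators distilled from noisy or masked images reach low Fréchet Inception Distance (FID) against clean images that they never saw. We study this effect by constraining the evaluating network instead of the distributions. The corruption is Gaussian noise of known variance together with an observed mask that keeps each pixel independently with a known probability $q>0$. Pixel values are assumed bounded when $q<1$.

We prove that every network of fixed depth, with bounded spectral norms and Lipschitz activations, can be *deconvolved*. A second network of the same depth, applied to the corrupted image, has mean output within $\delta$ per unit of the clean output, **for every image**. Its norm bounds do not depend on the dimension or the width, although they grow extremely fast with the depth and with $1/\delta$. Consequently, when the number of pooled features is small relative to the width, a corrected FID on corrupted data approximates the clean FID of any two distributions. For bounded images, the clean training loss of such a network can also be estimated below the noise level.

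The theorem fails for general Lipschitz functions. For Gaussian data of rank $r$ proportional to the dimension, we show that the worst student with vanishing distillation loss has squared Wasserstein error $(2-2/\sqrt{1+\sigma^2}+o(1))\,r$. For bounded, unmasked data with accurate norm-bounded denoisers, we show that such a failure requires a loss of diversity, which the fake diffusion model measures.

## 1 Introduction

A telescope or a scanner records many signals, each of them once and imperfectly. Zhang et al. (2026) showed that a good generator can be learned from such records. They train a diffusion teacher on the measurements and distill it into a one-step student whose outputs undergo the same corruption. On CIFAR-10 with noise level $0.2$, the student reaches FID $4.77$ and the truncated teacher $12.21$. They also find that FID computed on corrupted images, their *Proximal FID*, selects good checkpoints.

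**Problem Statement.** A clean image $x\in\mathbb R^d$ with law $\nu$ is observed as a pair $(M,y)$, where
$$y=Mx+\sigma z,\qquad z\sim\mathcal N(0,I_d). \tag{1}$$
The matrix $M$ is diagonal with independent Bernoulli$(q)$ entries, and $x,M,z$ are independent. The parameters $q\in(0,1]$ and $\sigma\ge0$ are known and stay fixed as $d$ grows. Images range over $\mathcal X=\mathbb R^d$ if $q=1$ and over $\mathcal X=[-1,1]^d$ if $q<1$. Suppose a student law $\mu$ nearly matches $\nu$ after corruption. Which properties of the clean images must it reproduce?

**Background and limitations.** Exact equality of the corrupted laws identifies $\nu$ (Bora et al., 2018), but the inversion is unstable. Wasserstein rates are logarithmic even in fixed dimension (Dedecker and Michel, 2013), and Daras et al. (2025) find that ambient diffusion benefits greatly from a few clean images.

Known stability results restrict the distributions or leave the constant unquantified. Zhang et al. treat linear Gaussian students, and their general bound assumes a Poincaré-type inequality, a bounded density ratio and measurement injectivity. Modi et al. (2026) work with a condition number of the corruption over a model class. The dimension-free inequalities of Klartag and Putterman (2021) and Klartag and Ordentlich (2024) that limit information loss use a log-concave reference law. Neither natural images nor trained generators are known to satisfy such hypotheses.

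**Deconvolution beyond one layer.** FID and diffusion training losses are both averages of quantities computed by networks. We therefore ask whether a network can be evaluated at $x$ from $(M,y)$ alone.

For separable functionals such as $d^{-1}\sum_i|x_i|$, this is possible (Lepski et al., 1999; Cai and Low, 2011). The theory for general smooth functionals (Nemirovski, 2000; Koltchinskii and Zhilova, 2021) needs the noise per pixel to vanish. A deep network with dense weights falls under neither theory. After one nonlinearity, the noise has an unknown law that depends on the image. To our knowledge, no dimension-free result was known for this class.

**Contributions.**

- **Deconvolution of deep networks.** At fixed depth and norm bounds, every network has a nearly unbiased estimator with dimension-free Lipschitz and subgaussian constants (Theorem 1).
- **Evaluation and training without clean images.** For such networks with sufficiently pooled features, a corrected Proximal FID approximates the clean FID of any two laws on $\mathcal X$ with finite variance (Theorem 2). For bounded images and width $O(d)$, the clean empirical diffusion loss can be estimated at every noise level (Theorem 3).
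- **What matching corrupted laws leaves open.** In the low-rank Gaussian model, we find the exact asymptotic worst-case Wasserstein error of an unconstrained student (Theorem 4). For bounded, unmasked data with accurate norm-bounded denoisers, we bound the error by the student's deficit in diversity (Theorem 5).

## 2 Background

### 2.1 Score Distillation for Corruptions

Write $\mu_t=\mu*\mathcal N(0,tI)$, and let $\hat x_{\mu,t}(y)=\mathbb E[x\mid x+\sqrt t z=y]$ be the denoiser of $\mu$. For $x\sim\mu$, let $M\mu$ be the law of $Mx$ for a fixed mask, and let $\mu K$ be the law of $(M,y)$. Define
$$\mathcal L(\mu)=\mathrm{KL}(\mu K\,\|\,\nu K).$$
For $\sigma>0$ and bounded images, Tweedie's formula and the relative de Bruijn identity (Klartag and Ordentlich, 2024, Proposition 1.5) give
$$\mathcal L(\mu)=\mathbb E_M\int_{\sigma^2}^\infty \mathbb E_{y\sim(M\mu)_t}\big|\hat x_{M\mu,t}(y)-\hat x_{M\nu,t}(y)\big|^2\,\frac{dt}{2t^2}.$$
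Thus $\mathcal L$ is the distillation objective with an exact teacher, an exact fake model and likelihood weights. Most of our results need only the per-pixel discrepancy
$$D(\mu,\nu)^2=\frac1d\,\mathbb E_M W_2^2\big((M\mu)_{\sigma^2},(M\nu)_{\sigma^2}\big).$$

**Lemma 1.** *For any laws on $[-1,1]^d$, we have $D\le2(1+2\sigma)\mathcal L^{1/8}$. If each $(M\nu)_{\sigma^2}$ satisfies Talagrand's inequality $W_2^2\le\kappa\,\mathrm{KL}$, then $D^2\le\kappa\mathcal L/d$, with or without boundedness.*

### 2.2 Norm-Bounded Networks

Fix a width $m$, padding narrower layers with zeros, and an integer $B\ge1$. Matrix norms are spectral norms.

**Definition 1.** The class $\mathcal N_0(B)$ consists of the affine maps into $\mathbb R^m$ whose linear part has norm at most $B$. A *basic map* of depth $L\ge1$ has the form
$$F(x)=W\varphi\big(A_1(x),\dots,A_B(x)\big)+b,\qquad A_j\in\mathcal N_{L-1}(B),\quad W\in\mathbb R^{m\times m},\quad\|W\|\le B. \tag{2}$$
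Here $\varphi$ acts unit by unit: $\varphi(a_1,\dots,a_B)_i=\varphi_i(a_{1,i},\dots,a_{B,i})$, where each $\varphi_i:\mathbb R^B\to\mathbb R$ is $B$-Lipschitz. The class $\mathcal N_L(B)$ is the closure of the convex hull of the basic maps under pointwise convergence.

We call these maps *networks*. They include dense and convolutional ReLU networks with bounded spectral norms. After a constant-factor increase in $L$ and $B$, they include residual connections and max-pooling over bounded windows. Offsets are unrestricted. The convex hull allows averaging over injected noise.

**Lemma 2.** *The classes $\mathcal N_L(B)$ increase with $L$ and $B$. Moreover:*

1. *Every member is $B^{3L+1}$-Lipschitz.*
2. *Precomposition with an affine map of norm at most an integer $k\ge1$ sends $\mathcal N_L(B)$ into $\mathcal N_L(kB)$.*
3. *The expectation of a pointwise integrable random member of $\mathcal N_L(B)$ lies in $\mathcal N_L(B)$.*

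## 3 Deconvolving a Deep Network

**Theorem 1.** *For all $L,B,q,\sigma$ and $\delta>0$, there is a constant $C=C(L,B,q,\sigma,\delta)$ with the following property. For all $d,m$ and every $F\in\mathcal N_L(B)$ on $\mathbb R^d$, there is a map $\Psi$ such that $\Psi(M,\cdot)\in\mathcal N_L(C)$ for every mask $M$. Under (1), for every $x\in\mathcal X$,*
$$\big|\mathbb E\Psi(M,y)-F(x)\big|\le\delta\sqrt m, \tag{3}$$
$$\mathbb E\exp\langle w,\Psi-\mathbb E\Psi\rangle\le\exp(C^2|w|^2/2)\qquad\text{for all }w\in\mathbb R^m. \tag{4}$$

**Discussion.** No distribution of images appears in the theorem. The noise may be far larger than the signal, and almost all pixels may be missing, so that $x$ itself cannot be recovered.

A large constant is unavoidable. Take $d=m=q=1$ and $F(x)=4\delta\sin(\omega x)$ with $\omega=1/(4\delta)$. Average (3) against $\sin(\omega x)$ over long intervals and integrate by parts. This gives $\mathrm{Lip}(\Psi)\ge\frac14e^{\sigma^2/(32\delta^2)}$.

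The construction has two phases.

### 3.1 Phase I: Splitting One Observation into Independent Views

For $\lambda\in(0,1]$, choose an interval $I_\lambda$ of standard Gaussian measure $1-(1-q)^\lambda$. Choose a bounded Lipschitz function $\rho_\lambda\ge0$ that vanishes outside $I_\lambda$ and has Gaussian mean $1$. When $q=1$, take $I_\lambda=\mathbb R$ and $\rho_\lambda\equiv1$. A *view of strength $\lambda$* is
$$U_\lambda(x)=\rho_\lambda(G)\odot x+\frac{\sigma\|\rho_\lambda\|_\infty}{\sqrt\lambda}\,Z,$$
where $G,Z$ are independent standard Gaussian vectors and $\rho_\lambda$ acts coordinatewise. Views have three properties, with constants independent of $d$:

- **(V1)** $\mathbb EU_\lambda(x)=x$.
- **(V2)** For fixed $(G,Z)$, the view is affine in $x$, with bounded linear part.
- **(V3)** For fixed $x\in\mathcal X$, the view is Lipschitz in $(G,Z)$.

For a list $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_n)$, let $U_{\boldsymbol\lambda}(x)\in\mathbb R^{nd}$ consist of independent views of these strengths.

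**Lemma 3.** *If $\sum_j\lambda_j=1$, then $U_{\boldsymbol\lambda}(x)$ can be simulated exactly from $(M,y)$ and independent randomness. Given $M$ and that randomness, the simulation is affine in $y$, with norm at most $(\sum_j\|\rho_{\lambda_j}\|_\infty^2)^{1/2}$.*

Splitting Gaussian noise in this way is standard (Cai and Low, 2011; Pang et al., 2021). The function $\rho_\lambda$ softens the mask so that Gaussian concentration applies to it.

### 3.2 Phase II: Removing the Bias Layer by Layer

**Proposition 1.** *For all $L,B,\delta$ and $\lambda\in(0,1]$, there are a list $\boldsymbol\lambda$ with sum $\lambda$ and a constant $C$, depending only on $L,B,\delta,\lambda,q,\sigma$, with the following property. For all $d,m$ and every $F\in\mathcal N_L(B)$, some $\widetilde F\in\mathcal N_L(C)$ satisfies*
$$\big|\mathbb E\widetilde F(U_{\boldsymbol\lambda}(x))-F(x)\big|\le\delta\sqrt m\qquad\text{for all }x\in\mathcal X.$$

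We expand each activation around a pilot estimate of its argument, and estimate the Taylor monomials from independent views. This device is known in functional estimation (Nemirovski, 2000; Koltchinskii and Li, 2023). Depth creates a new obstacle. The pilot has a small bias on average, but a dense matrix can concentrate that bias on a few units. On those units a polynomial of high degree explodes.

Two ideas remove the obstacle. First, we replace the target by the *exact mean of the pilot*. That mean is again a network of smaller depth, so induction estimates it to any accuracy from arbitrarily weak views. Second, we clip the factors of each monomial and choose their accuracies in succession. Each accuracy compensates for all earlier clipping levels.

## 4 Consequences for Score Distillation

### 4.1 Model Selection under Corruption: A Corrected Proximal FID

A *critic* is a feature map $\Phi=PF/\sqrt m$, where $F\in\mathcal N_L(B)$ and $P\in\mathbb R^{k\times m}$ has norm at most $1$. An example is global average pooling into $k$ equal channels, divided by $\sqrt k$. Let $\mathrm{FID}_\Phi(\mu,\nu)$ be the squared $W_2$ distance between the Gaussians that share the means and covariances of $\Phi_\sharp\mu$ and $\Phi_\sharp\nu$.

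**Theorem 2.** *There are $c,C>0$, depending only on $L,B,q,\sigma,\delta$, such that the following holds when $m\ge d$ and $k\le cm$. Every critic $\Phi$ has a correction $\widetilde\Phi(M,y)$ with*
$$\mathbb E|\widetilde\Phi-\Phi(x)|^2\le\delta^2,\qquad \mathbb P\big(|\widetilde\Phi-\Phi(x)|>\delta\big)\le e^{-cm}\qquad\text{for all }x\in\mathcal X. \tag{5}$$
*For all laws $\mu,\nu$ on $\mathcal X$ with finite second moments:*

1. **(evaluation)** $\big|\mathrm{FID}_\Phi(\mu,\nu)^{1/2}-\mathrm{FID}_{\widetilde\Phi}(\mu K,\nu K)^{1/2}\big|\le2\delta$.
2. **(distillation)** $\mathrm{FID}_\Phi(\mu,\nu)^{1/2}\le W_2(\Phi_\sharp\mu,\Phi_\sharp\nu)\le2\delta+C\,D(\mu,\nu)$.
3. **(precision)** *If $1/d<\alpha\le c$ and a closed set $S$ satisfies $\nu(\Phi\notin S)\le e^{-\alpha d}$, then*
$$\mu\big(\mathrm{dist}(\Phi,S)>2\delta\big)\le\frac{\mathcal L(\mu)+1}{\alpha d-1}+e^{-cm}.$$

**Discussion.** By (5), one corrupted image determines its own clean pooled features. Part 2 is a form of measurement injectivity that holds for all students and all data laws on $\mathcal X$ with finite variance. Part 3 needs only a small loss *per pixel*.

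The theorem also separates the student from its teacher. For $q=1$ and bounded images, the ideal truncated teacher outputs $\mathbb E[x\mid y]$. On the critic $|x|^2/d$, its mean falls short by exactly $\mathbb E|x-\mathbb E[x\mid y]|^2/d$. Further training does not close this gap. A student with $D\to0$ has vanishing FID as $d\to\infty$, uniformly over critics with fixed $L,B,k$.

### 4.2 Training Below the Noise Level

Here images lie in $[-1,1]^d$, and $d\le m\le Bd$. A *diffusion model* is a measurable family $f=(f_t)$ of maps into $[-1,1]^d$, each consisting of the first $d$ outputs of a member of $\mathcal N_L(B)$. For a probability distribution $\pi$ of noise levels, its clean loss is
$$\ell_f(x)=\frac1d\,\mathbb E_{t\sim\pi,\,z}\big|x-f_t(x+\sqrt t z)\big|^2 .$$

**Theorem 3.** *For every $\delta>0$, there are $c=c(L,B,q,\sigma,\delta)>0$ and surrogate losses $\widetilde\ell_f(M,y)$ with the following property. Let $\mathcal F$ be a finite set of diffusion models. Let arbitrary images $x_1,\dots,x_n\in[-1,1]^d$ be corrupted independently, once each. With probability at least $1-2|\mathcal F|e^{-cnd}$,*
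$$\max_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\widetilde\ell_f(M_i,y_i)-\frac1n\sum_{i=1}^n\ell_f(x_i)\Big|\le\delta .$$

**Discussion.** The schedule $\pi$ may lie entirely below $\sigma^2$. Once $nd$ exceeds a sufficiently large constant times $\log(2|\mathcal F|)$, a minimizer of the surrogate is, with high probability, $2\delta$-optimal on the hidden clean dataset.

### 4.3 The Exact Wasserstein Price of an Unconstrained Student

We return to the data model of Zhang et al. and remove the restriction to linear generators.

**Theorem 4.** *Let $q=1$ and $\sigma>0$. Let $\nu=\mathcal N(0,\Pi)$, where $\Pi$ is an orthogonal projection of rank $r$, and let $r/d$ stay bounded away from $0$ as $d\to\infty$. Put $\beta=(1+\sigma^2)^{-1/2}$.*

1. *Every sequence of students with $\mathcal L(\mu)=o(d)$ has $\limsup W_2^2(\mu,\nu)/r\le2(1-\beta)$.*
2. *For each $\eta>0$, there are $c>0$ and students with $\mathcal L(\mu)\le e^{-cd}$ for large $d$, such that $\liminf W_2^2(\mu,\nu)/r\ge2(1-\beta)-\eta$.*

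**Discussion.** The value $2(1-\beta)$ is also the smallest error with which a single image can be restored while preserving its law (Freirich et al., 2021). It exceeds the truncated teacher's error $(1-\beta)^2$. A nearly perfect student can therefore satisfy every critic and still lose to its teacher in $W_2$.

These students are supported on finite codebooks. The proof shows that the distance to the codebook, a $1$-Lipschitz function, has mean of order $\sqrt d$ under $\nu$. It is zero under $\mu$, while $D\to0$. Hence no version of Theorem 1 with $m=d$ and a dimension-free Lipschitz estimator holds for all Lipschitz maps.

### 4.4 Why Diversity Is the Remaining Issue

Let $q=1$ and $0<s<\sigma^2$, and let $\pi$ be log-uniform on $[s,\sigma^2]$. Define the *diversity* of a law by
$$H(\mu)=\frac1d\,\mathbb E_{t\sim\pi,\,x\sim\mu,\,z}\big|x-\hat x_{\mu,t}(x+\sqrt t z)\big|^2 .$$
This is the loss of an optimal fake diffusion model trained on the student's uncorrupted outputs. It involves no real images.

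**Theorem 5.** *Let $\nu$ be a law on $[-1,1]^d$. Suppose some diffusion model $f$ as in Section 4.2 has $\mathbb E_\nu\ell_f\le H(\nu)+\gamma$. Put*
$$\Lambda=\sup_t\mathrm{Lip}(f_t),\qquad\Gamma=(\sigma^2/s)^{(1+\Lambda)/2}\log(\sigma^2/s).$$
*For every $\delta>0$, there is $\varepsilon=\varepsilon(L,B,\sigma,s,\delta)>0$ such that every law $\mu$ on $[-1,1]^d$ with $D(\mu,\nu)\le\varepsilon$ satisfies*
$$\frac{W_2(\mu,\nu)}{\sqrt d}\le2\sqrt s+\Gamma\sqrt{\gamma+\big(H(\nu)-H(\mu)\big)_+}+\delta .$$

**Discussion.** The learner does not need to know $f$. Suppose the generator family contains $\nu$, and select a most diverse student among those with $D\le\varepsilon$. Then the diversity deficit vanishes. What remains, apart from $\delta$, has the form of the usual error bound for a diffusion model trained on clean data. The principle that matching statistics and entropy forces closeness in transport goes back to Ornstein (1974).

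## 5 Conclusion

At fixed depth and norm bounds, Gaussian noise and random masks preserve the pooled statistics that a network computes, uniformly in the dimension. For masks this requires bounded pixels. Matching corrupted laws therefore controls clean FID without further structure on the data or the student. It leaves a Wasserstein error of constant size per pixel, which we computed for Gaussian data and bounded through diversity in the denoising setting.

## Appendix A. Discussions and Limitations

**Size of the constants.** Each layer of the induction calls the preceding layer many times, with nested accuracies. The constants are therefore enormous. The results are qualitative and give no useful numerical bound for Inception. We do not know the optimal dependence on depth.

**Scope.** Definition 1 does not include attention or unclipped normalization layers. We do not treat unknown corruptions, or masks applied to unbounded coefficients. Theorem 2 concerns a corrected critic and makes no claim about the uncorrected Proximal FID. We do not analyze the optimization of the student.

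## Appendix B. Theoretical Results and Proofs

We use Gaussian concentration in the following form. If $\xi$ is a centered $v$-Lipschitz function of a standard Gaussian vector, then
$$\mathbb Ee^{t\xi}\le e^{v^2t^2/2},\qquad \mathbb E\xi^2\le v^2,\qquad\|\xi\|_{L^p}\le2v\sqrt p\quad(p\ge2). \tag{6}$$

### B.1 Preliminary lemmas

*Proof of Lemma 1.* The second claim follows by averaging over $M$. For the first, use a common mask and couple the two observations maximally. Pinsker's inequality gives $\mathbb P(y\ne y')\le\mathcal L^{1/2}$. Both $|y|$ and $|y'|$ have $L^4$ norm at most $(1+2\sigma)\sqrt d$. By Cauchy–Schwarz, $\mathbb E|y-y'|^2\le4(1+2\sigma)^2d\,\mathcal L^{1/4}$. ∎

*Proof of Lemma 2.* Monotonicity follows by adding identity layers and unused arguments. One application of (2) multiplies the Lipschitz bound by at most $B^{5/2}$. Precomposition changes only the affine maps at depth zero. Both properties survive convex combinations and pointwise limits.

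For part 3, take averages of independent copies. Almost surely they converge to the expectation on a countable dense set. By part 1, they then converge everywhere. ∎

*Proof of Lemma 3.* Treat the pixels independently, and write $\rho_j=\rho_{\lambda_j}$. For independent standard Gaussians $G_1,\dots,G_n$, the event that some $G_j$ lies in $I_{\lambda_j}$ has probability
$$1-\prod_j(1-q)^{\lambda_j}=q.$$
Draw $(G_j)$ conditioned on this event if the pixel is observed, and on its complement otherwise. Unconditionally the $G_j$ are independent standard Gaussians. Also, $\rho_j(G_j)M=\rho_j(G_j)$.

Draw independent $N_j,N_j'\sim\mathcal N(0,\sigma^2/\lambda_j)$ and set
$$y_j=y+N_j-\sum_k\lambda_kN_k,\qquad U_j=\rho_j(G_j)\,y_j+\sqrt{\|\rho_j\|_\infty^2-\rho_j(G_j)^2}\;N_j'.$$
The variables $y_j-Mx$ are centered, jointly Gaussian and independent of $(M,G)$. Their covariance matrix is $\mathrm{diag}(\sigma^2/\lambda_j)$. Given $G$, the $U_j$ are therefore independent Gaussians with means $\rho_j(G_j)x$ and variances $\sigma^2\|\rho_j\|_\infty^2/\lambda_j$. This is the required law, and the formula gives the norm bound. ∎

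**Lemma 4.** *There is $\kappa=\kappa(B)$ such that, for every $h>0$, every $B$-Lipschitz function $\varphi:\mathbb R^B\to\mathbb R$ has a smooth approximation $g$ with*
$$\|g-\varphi\|_\infty\le\kappa h,\qquad\|\partial_{j_1}\cdots\partial_{j_p}g\|_\infty\le\kappa h^{1-p}\quad\text{for all }p\ge1 .$$

*Proof.* Take a real Schwartz function $k$ with integral $1$ and Fourier transform supported in $[-1,1]^B$. Put $k_h=h^{-B}k(\cdot/h)$ and $g=\varphi*k_h$. Then $|g-\varphi|\le Bh\int|u||k(u)|\,du$.

For the derivatives, place one derivative on $\varphi$ and the others on $k_h$. Bernstein's inequality for band-limited functions gives $\|\partial_{j_2}\cdots\partial_{j_p}k_h\|_1\le h^{1-p}\|k\|_1$. ∎

### B.2 Proof of Proposition 1 and Theorem 1

We induct on $L$, proving the proposition for all $B,\delta,\lambda$ at once. For $L=0$, take one view and $\widetilde F=F$. Property (V1) gives zero bias.

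Let $L\ge1$, and first let $F$ be a basic map (2). Every constant and list chosen below depends only on $L,B,\delta,\lambda,q,\sigma$. Fix $x\in\mathcal X$ for the error estimates; the construction does not depend on it. For a random vector $X\in\mathbb R^m$, write
$$\|X\|_*^2=\frac1m\sum_i\mathbb EX_i^2.$$
Products, absolute values and clipping of vectors are coordinatewise.

**Step 1: The pilot and its exact mean.** Apply the induction hypothesis to $A_1,\dots,A_B$, with strength $\lambda/2$ and accuracy $\delta/(4B^3)$. It gives one list of views $U^0$ and networks $A_j^0$ of depth $L-1$. Define
$$a_j^0=A_j^0(U^0(x)),\qquad \bar A_j(x)=\mathbb EA_j^0(U^0(x)),\qquad\xi_j=\bar A_j(x)-a^0_j .$$
The formula for $\bar A_j$ defines a map on all of $\mathbb R^d$. We record three facts.

First, by (V2) and Lemma 2, there is a constant $B_0$ such that
$$\bar A_j\in\mathcal N_{L-1}(B_0). \tag{7}$$
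Second, by (V3) and Lemma 2, each coordinate $\xi_{j,i}$ is centered and satisfies (6) with a constant $v$. Third, since $|\bar A_j(x)-A_j(x)|\le\delta\sqrt m/(4B^3)$,
$$\big|W\varphi(\bar A(x))+b-F(x)\big|\le\tfrac14\delta\sqrt m. \tag{8}$$

**Step 2: Expansion around the pilot.** Apply Lemma 4 to every $\varphi_i$, with $h=\delta/(4B\kappa)$. Call the resulting unitwise map $g$. Then
$$\|g(\bar A(x))-\varphi(\bar A(x))\|_*\le\delta/(4B). \tag{9}$$
Define the Taylor polynomial
$$Q=g(a^0)+\sum_{p=1}^J\frac1{p!}\sum_{j_1,\dots,j_p}\partial_{j_1}\cdots\partial_{j_p}g(a^0)\;\xi_{j_1}\cdots\xi_{j_p}.$$
Since $\bar A(x)=a^0+\xi$, Taylor's theorem gives
$$|Q_i-g(\bar A(x))_i|\le\frac{\kappa}{h^J(J+1)!}\Big(\sum_j|\xi_{j,i}|\Big)^{J+1}.$$
By (6), the right side has $L^2$ norm at most
$$\frac{\kappa\,\big(2Bv\sqrt{2J+2}\big)^{J+1}}{h^J(J+1)!}.$$
This tends to zero as $J\to\infty$. Fix $J\ge1$ so that
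$$\|Q-g(\bar A(x))\|_*\le\delta/(4B). \tag{10}$$
By Hölder's inequality and (6), there is a constant $S\ge1$ bounding the $L^2$ norm of every product of at most $J+1$ of the variables $\xi_{j,i}$, with repetitions allowed.

**Step 3: Estimating the monomials.** Let $\theta\in(0,1)$, to be fixed in Step 4. For $l=1,\dots,J$ in this order, we construct estimates $a^l_j$ and a clipping level $T_l\ge1$.

Suppose $T_1,\dots,T_{l-1}$ have been chosen. Put
$$\varepsilon_l=\frac{\theta}{T_1\cdots T_{l-1}}.$$
By (7), the induction hypothesis applies to the maps $\bar A_j$. Use it with strength $\lambda/(2J)$ and accuracy $\varepsilon_l$. It gives networks $A_j^l$ of depth $L-1$ on a list of views $U^l$, which we take independent of the earlier lists. Write
$$a_j^l=A_j^l(U^l(x))=\bar A_j(x)+e_j^l+\eta_j^l .$$
The bias $e_j^l$ is deterministic and satisfies $|e_j^l|\le\varepsilon_l\sqrt m$. The noise $\eta_j^l$ is centered. By (V3) and (6), its coordinates have variance at most a constant $v_l^2$. Now set
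$$T_l=\frac{1+v_l^2}{\varepsilon_l},\qquad w_j^l=\mathrm{clip}_{[-T_l,T_l]}\big(a_j^l-a_j^0\big),\qquad u_j^l=\mathbb E[w_j^l\mid U^0].$$

We have $a_j^l-a_j^0=\xi_j+e_j^l+\eta_j^l$. Clipping is $1$-Lipschitz and moves a number $t$ by at most $t^2/T_l$. Therefore
$$|w_j^l-(\xi_j+\eta_j^l)|\le|e_j^l|+(\xi_j+\eta_j^l)^2/T_l.$$
Taking conditional expectations gives
$$|u_j^l|\le T_l,\qquad|u_j^l-\xi_j|\le|e_j^l|+\frac{\xi_j^2+v_l^2}{T_l}. \tag{11}$$

Let $p\le J$. Given $U^0$, the vectors $w^1,\dots,w^p$ are independent. Hence $w^1_{j_1}\cdots w^p_{j_p}$ has conditional mean $u^1_{j_1}\cdots u^p_{j_p}$. We compare this with the desired monomial by telescoping:
$$u^1_{j_1}\cdots u^p_{j_p}-\xi_{j_1}\cdots\xi_{j_p}=\sum_{l=1}^pu^1_{j_1}\cdots u^{l-1}_{j_{l-1}}\,\big(u^l_{j_l}-\xi_{j_l}\big)\,\xi_{j_{l+1}}\cdots\xi_{j_p}.$$
The bias is deterministic, and the moment bound $S$ holds separately at every unit. Thus
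$$\|e^l_{j_l}\,\xi_{j_{l+1}}\cdots\xi_{j_p}\|_*\le S\varepsilon_l,$$
however the bias is distributed among the units. By (11), the $l$th summand has norm at most
$$T_1\cdots T_{l-1}\,S\Big(\varepsilon_l+\frac{1+v_l^2}{T_l}\Big)=2S\theta .$$
We conclude that
$$\big\|\mathbb E[w^1_{j_1}\cdots w^p_{j_p}\mid U^0]-\xi_{j_1}\cdots\xi_{j_p}\big\|_*\le2JS\theta. \tag{12}$$

**Step 4: The new activation.** Define
$$\psi(a^0,\dots,a^J)=g(a^0)+\sum_{p=1}^J\frac1{p!}\sum_{j_1,\dots,j_p}\partial_{j_1}\cdots\partial_{j_p}g(a^0)\;w^1_{j_1}\cdots w^p_{j_p}.$$
By Lemma 4 and (12),
$$\|\mathbb E[\psi\mid U^0]-Q\|_*\le2JS\theta\sum_{p=1}^J\frac{\kappa B^ph^{1-p}}{p!}. \tag{13}$$
The quantities $J,S,h,\kappa$ were fixed before $\theta$. We may therefore choose $\theta$ so that the right side is at most $\delta/(4B)$.

Put $\widetilde F=W\psi(a^0,\dots,a^J)+b$. Combining (9), (10) and (13) with Jensen's inequality gives
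$$|\mathbb E\psi-\varphi(\bar A(x))|\le\frac{3\delta}{4B}\sqrt m .$$
Together with (8), this proves the required bias bound. The total strength used is $\lambda/2+J\cdot\lambda/(2J)=\lambda$.

We next check the depth of $\widetilde F$. Each $\psi_i$ is a function of the $B(J+1)$ numbers $a^l_{j,i}$. Its first term is Lipschitz, and every other term is a product of bounded Lipschitz functions. So $\psi_i$ is Lipschitz with a constant of the permitted dependence. Each $a_j^l$ is a network of depth $L-1$ in the combined views. Hence $\widetilde F$ is a basic map in $\mathcal N_L(C)$ for a suitable $C$.

**Step 5: Convex combinations and limits.** The list $\boldsymbol\lambda$ and the constant $C$ are the same for all basic maps. The conclusion therefore passes to convex combinations.

On a uniformly Lipschitz class, pointwise convergence is metrizable, so it suffices to treat sequences. Let $F_n\to F$, with corresponding estimators $\widetilde F_n$. These estimators are uniformly Lipschitz. The bias bound at $x=0$ shows that $\widetilde F_n(0)$ is bounded. By Arzelà–Ascoli, a subsequence converges pointwise to some $\widetilde F\in\mathcal N_L(C)$. Dominated convergence preserves the bias bound. This proves Proposition 1. ∎

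*Proof of Theorem 1.* Apply Proposition 1 with $\lambda=1$, and generate the views by Lemma 3. Let $\Psi(M,y)$ be the average of $\widetilde F$ over the auxiliary randomness. Lemma 2 places $\Psi(M,\cdot)$ in $\mathcal N_L(C)$, after enlarging $C$. Equation (3) is the bias bound of the proposition.

For fixed $x\in\mathcal X$, the vector $\widetilde F(U_{\boldsymbol\lambda}(x))$ is a Lipschitz function of Gaussians by (V3). It therefore satisfies (4), by (6). Jensen's inequality transfers (4) to its conditional expectation $\Psi$. ∎

### B.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Apply Theorem 1 with accuracy $\delta/2$, and call its constant $C_1$. Put
$$\widetilde\Phi=P\Psi/\sqrt m,\qquad c=\delta^2/(100C_1^2).$$
The bias is at most $\delta/2$, and the total variance is at most $C_1^2k/m$. This gives the first bound in (5). A $\frac12$-net of the unit sphere with at most $5^k$ points, together with (4), gives
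$$\mathbb P\big(|\widetilde\Phi-\mathbb E\widetilde\Phi|>\delta/2\big)\le5^k\exp\!\Big(-\frac{\delta^2m}{32C_1^2}\Big)\le e^{-cm}.$$
This is the second bound.

By (5), $W_2(\Phi_\sharp\mu,\widetilde\Phi_\sharp(\mu K))\le\delta$, and likewise for $\nu$. The square root of FID is a pseudometric bounded by $W_2$ (Gelbrich, 1990). Part 1 follows from the triangle inequality.

For part 2, couple the observations optimally given a common mask. Then use that $\widetilde\Phi(M,\cdot)$ is $C_1^{3L+1}/\sqrt d$-Lipschitz.

For part 3, let $E=\{\mathrm{dist}(\widetilde\Phi,S)>\delta\}$. By (5), $\nu K(E)\le2e^{-\alpha d}$. Data processing for the indicator of $E$ gives
$$\mu K(E)\,\log\frac1{\nu K(E)}\le\mathcal L(\mu)+\log2 .$$
A second use of (5) gives $\mu(\mathrm{dist}(\Phi,S)>2\delta)\le\mu K(E)+e^{-cm}$. ∎

*Proof of Theorem 3.* With clipping to $[-1,1]$, the activation $(a,b)\mapsto(\mathrm{clip}\,a-\mathrm{clip}\,b)^2$ is $6$-Lipschitz. Apply it to the two branches $x$ and $f_t(x+\sqrt t z)$, and average over $t$ and $z$. By Lemma 2, the result is a network $F\in\mathcal N_{L+1}(\max(B,6))$. On the cube, $\ell_f=d^{-1}\sum_{i\le d}F_i$.

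Apply Theorem 1 with accuracy $\delta/(2\sqrt B)$, and set $\widetilde\ell_f=d^{-1}\sum_{i\le d}\Psi_i$. Since $m\le Bd$, its bias is at most $\delta/2$. By (4), an average of $n$ independent values is subgaussian with variance proxy $C^2/(nd)$. A union bound over $\mathcal F$ finishes the proof. ∎

The function $\widetilde\ell_f(M,\cdot)$ is also $C'/\sqrt d$-Lipschitz, with $C'=C'(L,B,q,\sigma,\delta)$. Hence all laws on the cube satisfy
$$|\mathbb E_\mu\ell_f-\mathbb E_\nu\ell_f|\le\delta+C'D(\mu,\nu). \tag{14}$$

### B.4 Proof of Theorem 4

The Gaussian $\nu_{\sigma^2}$ satisfies Talagrand's inequality with $\kappa=2(1+\sigma^2)$. Thus $\mathcal L=o(d)$ implies $W_2(\mu_{\sigma^2},\nu_{\sigma^2})=o(\sqrt d)$. Comparing second moments and subtracting the noise gives
$$\mathbb E_\mu|\Pi x|^2=r+o(d),\qquad\mathbb E_\mu|(I-\Pi)x|^2=o(d). \tag{15}$$

**Upper bound.** The contraction $\beta\Pi$ maps $\nu_{\sigma^2}$ to $\nu$. It therefore maps $\mu_{\sigma^2}$ to a law within $o(\sqrt d)$ of $\nu$. By (15) and $\beta^2\sigma^2=1-\beta^2$,
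$$\mathbb E_\mu|x-\beta\Pi(x+\sigma z)|^2=(1-\beta)^2r+\beta^2\sigma^2r+o(d)=2(1-\beta)r+o(d).$$
The triangle inequality proves part 1.

**Lower bound.** We use the soft covering argument (Wyner, 1975; Han and Verdú, 1993; Hayashi, 2006). Let $R>I:=\frac12\log(1+\sigma^{-2})$. Let $\mu$ be uniform on $N=\lfloor e^{Rr}\rfloor$ independent samples $x_1,\dots,x_N$ from $\nu$.

Let $\imath(x;y)=\log\big(p(y\mid x)/p(y)\big)$ be the information density under $\nu$, and let $y$ be a corruption of $x_1$. Symmetry and Jensen's inequality over $x_2,\dots,x_N$ give, for $0<\theta\le1$,
$$\mathbb E\mathcal L(\mu)=\mathbb E\log\Big(\frac1N\sum_je^{\imath(x_j;y)}\Big)\le\mathbb E\log\Big(1+\frac{e^{\imath(x_1;y)}}N\Big)\le\frac{\mathbb Ee^{\theta\imath(x_1;y)}}{\theta N^\theta}.$$
The variable $\imath(x_1;y)$ is a sum of $r$ independent, identically distributed terms. They have mean $I$ and finite exponential moments near zero. For small $\theta$, the right side is therefore exponentially small in $r$. Fix a codebook whose loss is at most this expectation. It satisfies (15).

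Consider any coupling of $x\sim\mu$ with $x'\sim\nu$. Its mutual information is at most $Rr$. The Gaussian rate–distortion bound gives
$$\mathbb E|x'-\mathbb E[x'\mid x]|^2\ge re^{-2R},\qquad\text{so}\qquad\mathbb E\big|\mathbb E[x'\mid x]\big|^2\le r(1-e^{-2R}).$$
By Cauchy–Schwarz and (15),
$$\mathbb E|x-x'|^2\ge2r-2r\sqrt{1-e^{-2R}}-o(d).$$
Since $1-e^{-2I}=\beta^2$, taking $R$ close to $I$ proves part 2.

Finally, apply the same rate–distortion bound to the codeword nearest to $x'$. The distance from $x'$ to the codebook has second moment at least $re^{-2R}$, and variance at most $1$ by (6). This justifies the claim made after the theorem. ∎

### B.5 Proof of Theorem 5

**Transfer of the denoiser.** Define
$$\Delta_\mu(t)=\|\hat x_{\mu,t}-f_t\|_{L^2(\mu_t)},\qquad\gamma_\mu=\frac1d\,\mathbb E_{t\sim\pi}\Delta_\mu(t)^2,$$
and likewise for $\nu$. Orthogonality of conditional expectation gives $\gamma_\mu=\mathbb E_\mu\ell_f-H(\mu)$ and $\gamma_\nu\le\gamma$. By (14), for every $\delta'>0$,
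$$\gamma_\mu\le\gamma+H(\nu)-H(\mu)+\delta'+C'(\delta')\,D(\mu,\nu). \tag{16}$$

**Comparison of the flows.** We use a standard stability argument for transport flows; see Albergo and Vanden-Eijnden (2023). The equation
$$\dot Y_t=\frac{Y_t-\hat x_{\mu,t}(Y_t)}{2t}$$
transports the laws $\mu_t$. Its vector field is globally Lipschitz for $t\in[s,\sigma^2]$, because $\mu$ has compact support. Let $Y'_t$ be the corresponding flow for $\nu$. Couple the flows optimally at $t=\sigma^2$ and run them backward.

Put $w(t)=\|Y_t-Y_t'\|_{L^2}$. Adding and subtracting $f_t(Y_t)$ and $f_t(Y'_t)$ gives
$$w(t)\le w(\sigma^2)+\int_t^{\sigma^2}\big[(1+\Lambda)w(u)+\Delta_\mu(u)+\Delta_\nu(u)\big]\frac{du}{2u}.$$
Grönwall's inequality and Cauchy–Schwarz yield
$$\frac{w(s)}{\sqrt d}\le(\sigma^2/s)^{(1+\Lambda)/2}D(\mu,\nu)+\frac\Gamma2\big(\sqrt{\gamma_\mu}+\sqrt{\gamma_\nu}\big).$$
Also, $W_2(\mu,\nu)\le w(s)+2\sqrt{sd}$. Insert (16) and use $\Lambda\le B^{3L+1}$. Choosing first $\delta'$ and then $\varepsilon$ sufficiently small proves the theorem. ∎
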